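\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Simplifying the Stability Analysis of Target Networks\\ and Functional Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Target Networks are meant to make Temporal Difference (TD) learning more stable. Yet Pich\'e et al.\ showed that they can cause divergence on problems where TD(0) converges. In this work, we derive their theorem from one scalar identity. On a two-state problem with step size $\eta$, a target period of length $T$ multiplies the weight by $3(1-\eta)^T-2$, and TD(0) is the case $T=1$. The proof needs no projection, numerical computation or passage to an infinite period, and it covers every discount factor in $(0,1)$. We also derive their companion result, that Functional Regularization with a small weight preserves convergence, from a one-step norm inequality. This removes the assumption that the period is long.
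\end{abstract}

\section{Introduction}

Temporal Difference (TD) learning \citep{sutton1988} fits a value function to targets built from its own predictions, so every update also moves the targets. \textit{Target Networks} (TN) \citep{mnih2013} hold the targets still by computing them from a copy of the weights that is refreshed every $T$ steps.

The main theorem of \citet[Theorem~3.1]{piche2023} says that this device can turn a convergent TD(0) iteration into a divergent one. They support it with a matrix analysis of long periods and with plots of numerically computed spectral radii. Later work gave explicit examples in which TD(0) converges and projected value iteration, the $T\to\infty$ limit of TN, diverges \citep{wu2025,leelim2026}. \citet[Proposition~3.2]{piche2023} also show that their alternative, Functional Regularization (FR), preserves convergence when its weight is small and $T$ is large.

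In this work, we prove both results directly at a finite period. For TN, we choose a chain on which the two coefficients of the update can be set one after the other by inspection. For FR, we treat each step as a perturbed TD(0) step.

\medskip\noindent\textbf{Contributions:}
\begin{enumerate}
\item A self-contained proof, a few lines long, that TN can destabilize TD(0). It gives the exact step sizes and periods at which this happens in the example.\\
\textbf{Evidence:} Theorem~\ref{thm:tn} and its proof in Section~\ref{sec:mdp}.
\item A proof of the convergence of FR that needs no regularized fixed point and no perturbation of eigenvalues, and that holds for every period.\\
\textbf{Evidence:} Proposition~\ref{prop:fr} and its proof in Appendix~\ref{app:fr}.
\end{enumerate}

\section{Background}

\textbf{Preliminaries.} We use the setting of \citet{piche2023}. Fix a finite Markov Decision Process (MDP) with reward vector $R$ and discount factor $\gamma$. A policy $\pi$ induces a transition matrix $P^\pi$ on state-action pairs. These pairs are weighted by a sampling distribution $d$ with positive entries, which need not be stationary for $P^\pi$. We write $D=\operatorname{diag}(d)$ and $\|x\|_D^2=x^\top Dx$, and $\rho$ denotes the spectral radius.

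\medskip\noindent\textbf{Linear Function Approximation.} Values are represented as $\Phi w$, where $\Phi$ is a feature matrix and $w\in\mathbb R^p$. Put
\[
G=\Phi^\top D\Phi,\qquad B=\gamma\,\Phi^\top DP^\pi\Phi,\qquad A=G-B,\qquad b=\Phi^\top DR .
\]
With step size $\eta>0$, TD(0) is the iteration $w_{t+1}=w_t-\eta(Aw_t-b)$. When $A$ is invertible, its fixed point is $w^*=A^{-1}b$. An algorithm \emph{converges} if $w_t\to w^*$ from every $w_0$. A run \emph{diverges} if it is unbounded.

\medskip\noindent\textbf{Lagging Weights.} For a period $T\ge1$, let $\bar w_t=w_{T\lfloor t/T\rfloor}$. TN takes gradient steps in $w$ on $\frac12\|R+\gamma P^\pi\Phi\bar w_t-\Phi w\|_D^2$. FR, with weight $\kappa\ge0$, adds the gradient of $\frac\kappa2\|\Phi w-\Phi\bar w_t\|_D^2$ to the TD(0) semi-gradient. The updates are
\begin{align}
\text{TN:}\qquad w_{t+1}&=w_t-\eta\,(Gw_t-B\bar w_t-b),\label{eq:tn}\\
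\text{FR:}\qquad w_{t+1}&=w_t-\eta\,(Aw_t-b)-\eta\kappa\,G(w_t-\bar w_t).\label{eq:fr}
\end{align}
Both reduce to TD(0) when $T=1$.

\section{Stability at a Finite Update Period}

\subsection{Divergence with Target Networks}

The following is an explicit form of Theorem~3.1 of \citet{piche2023}.

\begin{theorem}[Target Networks can destabilize TD]\label{thm:tn}
For every $\gamma\in(0,1)$ there are a two-state MDP, a single feature and a positive sampling distribution such that:
\begin{enumerate}
\item[(i)] TD(0) converges if and only if $0<\eta<\frac23$;
\item[(ii)] for each such $\eta$ and each $w_0\ne w^*$, TN diverges if and only if $(1-\eta)^T<\frac13$.
\end{enumerate}
Thus, at every step size for which TD(0) converges, TN diverges for all large $T$. At $\eta=\frac12$ it diverges for every $T\ge2$.
\end{theorem}

The whole proof is in Sections~\ref{sec:setup} and~\ref{sec:results}. It uses only the definition~\eqref{eq:tn}.

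\subsection{Convergence with Functional Regularization}

\citet{piche2023} express the convergence of TD(0) as the assumption that every eigenvalue $\lambda$ of $A$ has positive real part. Since $|1-\eta\lambda|^2=1-2\eta\operatorname{Re}\lambda+\eta^2|\lambda|^2$, this holds exactly when $\rho(I-\eta_0A)<1$ for some $\eta_0>0$.

\begin{proposition}[Functional Regularization preserves convergence]\label{prop:fr}
Let $\eta_0>0$ satisfy $\rho(I-\eta_0A)<1$. There is $\kappa_0>0$ such that FR converges for all $0\le\kappa<\kappa_0$, all $0<\eta\le\eta_0$ and all $T\ge1$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:fr}.
\end{proof}

The two methods differ in the size of what they add to a TD(0) step. FR adds $-\eta\kappa G(w_t-\bar w_t)$, which the contraction of TD(0) absorbs once $\kappa$ is small. TN adds $-\eta B(w_t-\bar w_t)$, where $B$ is fixed by the problem.

\section{An Alternating 2-state MDP}\label{sec:mdp}

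\subsection{Set-Up}\label{sec:setup}

Take two states, one action and zero rewards, and let each state lead to the other with probability one. Give the states the features
\[
\phi_0=\tfrac12,\qquad \phi_1=-\tfrac4\gamma .
\]
Both transitions involve the same product $\phi_0\phi_1$, so for \emph{every} sampling distribution
\[
B=\gamma\phi_0\phi_1=-2 .
\]
Since $\phi_0^2<1<\phi_1^2$, we can then choose positive $d_0,d_1$ with sum one such that $G=d_0\phi_0^2+d_1\phi_1^2=1$. As $A=3$ and $b=0$, we have $w^*=0$.

\subsection{Results}\label{sec:results}

\begin{proof}[Proof of Theorem~\ref{thm:tn}]
The update~\eqref{eq:tn} reads
\begin{equation}\label{eq:scalar}
w\leftarrow w-\eta\,(w+2\bar w).
\end{equation}
During a period, $w+2\bar w$ starts at $3\bar w$ and is multiplied by $1-\eta$ at each step. Hence
\[
\boxed{\,w_{(k+1)T}=\bigl(3(1-\eta)^T-2\bigr)\,w_{kT}\,}
\]
For $T=1$, which is TD(0), the factor is $1-3\eta$. This gives (i). For $0<\eta<\frac23$ the factor is always below $1$, and it is below $-1$ exactly when $(1-\eta)^T<\frac13$. This gives (ii).
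\end{proof}

\noindent\textbf{Impact of the step size.} The divergence does not come from an unstable inner loop. For every $\eta$ in (i), the steps~\eqref{eq:scalar} move $w$ monotonically towards $-2\bar w$, the minimizer of the frozen loss. That minimizer is twice as far from $w^*$ as $\bar w$ is.

\medskip\noindent\textbf{Impact of the chain.} Alternating states make the set-up immediate, but the recursion~\eqref{eq:scalar} can be produced on any chain other than the identity (Corollary~\ref{cor:all}). This includes the chain of \citet[Section~4.1]{piche2023}, which changes state with probability $0.95$ and has $\gamma=0.995$.

\section{Related work}

Two-state examples with a single feature go back to \citet{tsitsiklis1996}. \citet{piche2023} traced the instability of TN to negative eigenvalues of $\Phi^\top DP^\pi\Phi$ and located the unstable region numerically. That mechanism is theirs, and our chain is theirs with the self-loops removed.

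\citet[Example~1]{leelim2026} give the closest and simplest earlier example that we know. They use a chain with an absorbing state, features $(1,-10)$, weights $(0.99,0.01)$, $\gamma=0.9$ and $\eta=0.1$. From $G=1.99$ and $B=-8.01$ they check separately that TD(0) converges and that projected value iteration diverges. Our example shares the features of opposite sign and the inequality $B<-G$. Their conclusion concerns exact fitting, so a statement about TN requires a further analysis of the period map. That map and its limit are studied by \citet{piche2023}, \citet{fellows2023}, \citet{wu2025} and \citet{lee2026}, and our boxed identity is a scalar instance of it. In our proof, this identity replaces all three steps: the check for TD(0), the check for the projected iteration and the transfer to finite $T$. The alternating chain also removes the arithmetic, because it makes $B$ independent of $d$. Other separations from the fitted iteration appear in \citet{wu2025}, with three state-action pairs, two features and numerically computed eigenvalues, and in \citet{limlee2025} for Q-learning.

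The only earlier proof of the FR result that we know is that of \citet{piche2023}. It solves for the fixed point of the inner loop, compares it with $w^*$ through an identity for matrix inverses, and assembles the period map. It then applies continuity of the spectrum to two families of matrices and takes $T$ large. We use two standard tools instead. One is a norm in which a stable matrix contracts, a device that \citet{leelim2026} and \citet{lee2026} also use for linear Q-learning. The other is a bound by the maximum of current and delayed errors, as in the theory of asynchronous iterations \citep{bertsekas1989,feyz2014}.

\section{Limitations}
\begin{enumerate}
\item Like the original results, ours concern expected updates for policy evaluation with linear features. They do not cover sampling noise or neural networks.
\item The example is strongly off-policy. It does not indicate how often TN diverges in practice.
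\item The threshold $\kappa_0$ is sufficient, but it need not be sharp and may be below the values used in experiments.
\end{enumerate}

\section{Conclusion}

Both stability results of \citet{piche2023} can be read from a single step of the algorithm. For Target Networks, the step $w\leftarrow w-\eta(w+2\bar w)$ separates TD(0) from its lagged version. For Functional Regularization, a step with small $\kappa$ has an error smaller, by a fixed factor, than the larger of the current and lagged errors, whatever the period.

\appendix
\section{Proofs for general MDPs}

\subsection{Proof for FR, Proposition~\ref{prop:fr}}\label{app:fr}

Let $M=I-\eta_0A$. Since $\rho(M)<1$, its powers decay geometrically, and $\|x\|=\sum_{k\ge0}\|M^kx\|_2$ defines a norm. For $x\ne0$ we have $\|Mx\|=\|x\|-\|x\|_2<\|x\|$. By compactness of the unit sphere, the induced operator norm is $\|M\|=1-\eta_0\alpha$ for some $\alpha>0$. For $0<\eta\le\eta_0$, the matrix $I-\eta A$ is the convex combination $(1-\eta/\eta_0)I+(\eta/\eta_0)M$, so $\|I-\eta A\|\le1-\eta\alpha$.

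Write $e_t=w_t-w^*$ and $\bar e_t=\bar w_t-w^*$. Then~\eqref{eq:fr} becomes $e_{t+1}=(I-\eta A)e_t-\eta\kappa G(e_t-\bar e_t)$, and the triangle inequality gives
\[
\boxed{\,\|e_{t+1}\|\le q\max\bigl(\|e_t\|,\|\bar e_t\|\bigr),\qquad q=1-\eta\alpha+2\eta\kappa\|G\|\,}
\]
If $\kappa<\kappa_0:=\alpha/(2\|G\|)$, then $q<1$. Induction on $j$ gives $\|e_{kT+j}\|\le q\|e_{kT}\|$ for $1\le j\le T$. Hence $\|e_t\|\le q^{\lceil t/T\rceil}\|e_0\|\to0$. \qed

\subsection{Divergence on other chains}

The remaining two subsections are complements. Neither is used in the proofs above.

\begin{corollary}\label{cor:all}
For any finite MDP and policy with $P^\pi\ne I$, any rewards and any $\gamma\in(0,1)$, there are a single feature and a positive sampling distribution for which (i) and (ii) of Theorem~\ref{thm:tn} hold.
\end{corollary}
\begin{proof}
Choose state-action pairs $x\ne y$ with $P^\pi(x,y)>0$. Let $\phi(x)=1$, $\phi(y)=-c$, and $\phi=0$ elsewhere. Then $2G+B=\sum_z d(z)f(z)$, where $f(z)=2\phi(z)^2+\gamma\phi(z)(P^\pi\phi)(z)$. For large $c$,
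\[
f(x)\le3-\gamma cP^\pi(x,y)<0,\qquad f(y)\ge2c^2-c>0 .
\]
Since $f$ takes both signs, it has mean zero under some positive distribution $d$. For this $d$ we have $B=-2G$, and rescaling $\phi$ gives $G=1$ and $B=-2$. The error $w-w^*$ then obeys~\eqref{eq:scalar}.
\end{proof}

\subsection{Convergence for long periods}

For completeness, we condense the argument of \citet{piche2023} for long periods. Both algorithms have the form
\[
w_{t+1}=w_t-\eta\bigl(Aw_t-b+C(w_t-\bar w_t)\bigr),
\]
with $C=B$ for TN and $C=\kappa G$ for FR.

\begin{proposition}
Let $H=A+C$ satisfy $\rho(I-\eta H)<1$, so that $H$ is invertible, and put $L=H^{-1}C$. If $\rho(L)<1$, the iteration converges for all large $T$.
\end{proposition}
\begin{proof}
The matrix $A=H(I-L)$ is invertible, and the error obeys $e_{t+1}=e_t-\eta H(e_t-L\bar e_t)$. During a period, $e-L\bar e$ is therefore multiplied by $I-\eta H$ at each step. Thus
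\[
e_{kT+j}=N_je_{kT}\quad(0\le j\le T),\qquad N_j=L+(I-\eta H)^j(I-L).
\]
As in Appendix~\ref{app:fr}, choose a norm with $\|L\|<1$. Since $N_j\to L$, the $N_j$ are bounded and $\|N_T\|<1$ for large $T$. Hence $e_t\to0$.
\end{proof}

For TN, $L=G^{-1}B$ has the same nonzero eigenvalues as $\gamma\Pi_\Phi P^\pi$, where $\Pi_\Phi=\Phi G^{-1}\Phi^\top D$. This gives their sufficient condition $\rho(\Pi_\Phi P^\pi)<1/\gamma$. For FR with $A$ invertible, $L=\kappa(A+\kappa G)^{-1}G\to0$ as $\kappa\to0$. So one may also fix a small $\kappa$ first, take any step size that makes the inner loop stable, and then take $T$ large.

\end{document}
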